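# The Weisfeiler-Lehman Dimension of Bayes-Optimal Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) for link prediction are usually compared by the links that their Weisfeiler-Lehman (WL) tests discriminate. This does not say how strong a test must be to predict links optimally. We study that question for every exchangeable distribution on $n$-node graphs, when edges are held out independently at a fixed rate. Let $\lambda$ be the least $k$ such that the stable $k$-dimensional Folklore WL test ($k$-FWL) determines the exact Bayes-optimal link score on every possible observed graph. Let $\kappa$ be the least $k$ such that $k$-FWL determines the likelihood of the observed graph. We prove
$$\lambda-2\;\le\;\kappa\;\le\;O(\lambda\log^2 n+\log^5 n).$$
The upper bound follows from a structural theorem: two graphs that are indistinguishable in dimension $\Theta(k\log^2 n+\log^5 n)$, with a large enough constant, can be built edge by edge so that they stay $k$-FWL-indistinguishable at every step. Node-labeled examples show that the additive $2$ is tight for every $\kappa$, and that $\kappa$ can be $\Omega(\log n/\log\log n)$ while $\lambda$ is bounded.

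## 1 Introduction

Link prediction asks how likely an unobserved edge is, given the observed part of a graph. GNNs for this task form a hierarchy. Graph autoencoders combine two node representations computed by a $1$-WL-GNN (Kipf & Welling, 2016). The labeling trick marks the two target nodes before message passing (Zhang & Chen, 2018; Zhang et al., 2021). Hu et al. (2022) pass messages between node pairs, following $2$-WL, $2$-FWL and their local versions.

Hu et al. also showed that link-level power differs from graph-level power: $1$-WL and plain $2$-WL separate the same graphs but not the same links. They further showed that local $2$-FWL and $1$-WL with the 0/1 labeling trick are incomparable. Such results rank tests against each other. They leave open which test a given data distribution requires, and whether that requirement is related to any graph-level quantity.

In this paper, we determine the required WL dimension up to polylogarithmic factors. A graph is drawn from an arbitrary exchangeable distribution, and each edge is hidden independently. We ask for the exact posterior probability of each missing link, on every observation of positive probability, and we allow unlimited depth. The dimension needed is, up to polylogarithmic factors, the dimension needed to evaluate the likelihood of the whole observed graph.

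One direction is short: the labeling trick turns a likelihood into an optimal link predictor. The converse is our main result. The likelihood is a product of link scores along any order of the edges, but indistinguishable graphs can become distinguishable when edges are removed. We show that they can always be built in matching orders, at a polylogarithmic cost in dimension. The proof is combinatorial, apart from the known fact that $6$-transitive permutation groups contain the alternating group. We also construct node-labeled distributions showing that neither loss in the comparison can be removed.

## 2 Limitations of discriminating power for link prediction

Graphs are simple and undirected, with node set $[n]$, $n\ge2$. Nodes may carry labels from a finite set. A *model* is a distribution $P$ on such graphs that is invariant under node permutations, together with a holdout rate $\varepsilon\in(0,1)$. We draw $G\sim P$ and hide each edge independently with probability $\varepsilon$. Labels stay visible. The observed graph is $X$, and its probability $Q(X)$ is the *likelihood*.

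### 2.1 An optimal predictor only needs a likelihood ratio

For $Q(X)>0$ and a non-edge $e$ of $X$, the Bayes-optimal score is $s(X,e)=\Pr[e\in G\mid X]$. Consider an outcome with observation $X+e$. Hiding $e$ as well multiplies its probability by $\varepsilon/(1-\varepsilon)$. Hence
$$s(X,e)=\frac{\varepsilon}{1-\varepsilon}\cdot\frac{Q(X+e)}{Q(X)}.\tag{1}$$
The same observation shows that $Q(X)=0$ implies $Q(X+e)=0$. An optimal predictor may therefore confuse many non-isomorphic links, provided their ratios agree.

### 2.2 Indistinguishability is not inherited by subgraphs

Multiplying (1) along an order of the edges recovers $Q(X)$ from the likelihood of the edgeless graph, as in Brook (1964) and Besag (1974). To compare two graphs in this way, we need orders whose prefixes are indistinguishable.

Such orders need not exist in the same dimension. A $6$-cycle and two triangles are $1$-WL-indistinguishable, but $1$-WL separates them after any one edge is removed from each. Spending extra dimensions on each removed edge gives only a trivial bound.

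## 3 Weisfeiler-Lehman dimensions of a model

Let $\mathsf C^{j}$ be first-order logic with counting quantifiers and $j$ variables. Write $X\simeq_kX'$ if the graphs satisfy the same $\mathsf C^{k+1}$ sentences. For ordered node pairs $e,e'$, write $(X,e)\simeq_k(X',e')$ if they satisfy the same $\mathsf C^{k+1}$ formulas.

For $k\ge2$ this is indistinguishability by stable $k$-FWL (Cai et al., 1992). For $k=1$ it is $1$-WL on graphs and plain $2$-WL on links. Equivalently, Duplicator wins the bijective game with $k+1$ pebbles (Hella, 1996).

The labeling trick replaces $X$ by $X^e$, in which the two ends of $e$ receive two additional marks. We use the standard implications
$$(X,e)\simeq_{k+2}(X',e')\ \Longrightarrow\ X^e\simeq_kX'^{e'}\ \Longrightarrow\ (X,e)\simeq_k(X',e').\tag{2}$$
For the first, reserve two variables for the marks. For the second, quantify over the marked nodes.

**Definition 3.1 (Link dimension).** A test is *optimal* for a model if $s(X,e)=s(X',e')$ whenever both scores are defined and the test does not distinguish the two links. The *link dimension* $\lambda$ is the least $k\ge1$ for which $\simeq_k$ is optimal.

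**Definition 3.2 (Graph dimension).** The *graph dimension* $\kappa$ is the least $k\ge1$ such that $X\simeq_kX'$ implies $Q(X)=Q(X')$.

## 4 The power of WL tests for optimal link prediction

Put $K(k,n)=\lceil c\,(k\log^2n+\log^5n)\rceil$, where $c$ is a sufficiently large absolute constant and logarithms have base $2$. Table 1 collects the results.

| Models | Relation | Theorem |
|---|---|---|
| every model | $\lambda\le\kappa+2$ | 4.1 |
| every model | $\kappa=O(\lambda\log^2n+\log^5n)$ | 4.1 |
| some node-labeled model, for each $\kappa$ | $\lambda=\kappa+2$ | 4.4 |
| some node-labeled models | $\lambda=O(1)$ and $\kappa=\Omega(\log n/\log\log n)$ | 4.5 |

*Table 1: Link dimension $\lambda$ against graph dimension $\kappa$.*

### 4.1 Link dimension and graph dimension agree up to polylogarithmic factors

**Theorem 4.1.** *For every model on $n$ nodes and every $k\ge1$:*

1. *If $\kappa\le k$, then $k$-FWL with the labeling trick is optimal.*
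2. *If $k$-FWL with the labeling trick is optimal, then $\kappa\le K(k,n)$.*

*In particular, $\lambda-2\le\kappa\le K(\lambda,n)$.*

The second part rests on a statement that involves no distribution.

**Theorem 4.2.** *Let $k\ge1$, and let $X,X'$ be $n$-node graphs with $X\simeq_{K(k,n)}X'$. Their edges can be oriented and ordered as $e_1,\dots,e_m$ and $e'_1,\dots,e'_m$ so that*
$$X_{i-1}^{\,e_i}\simeq_k X_{i-1}'^{\,e_i'}\qquad(1\le i\le m).$$
*Here $X_i$ and $X_i'$ are the spanning subgraphs formed by the first $i$ edges.*

Section 5 describes the construction, and Appendix A gives the proof.

*Proof of Theorem 4.1.* Adjacency in $X+e$ is defined in $X^e$ without quantifiers. So $X^e\simeq_kX'^{e'}$ implies both $X\simeq_kX'$ and $X+e\simeq_kX'+e'$. Part 1 follows from (1).

For part 2, let $X\simeq_{K(k,n)}X'$ and take the orders of Theorem 4.2. The edgeless graphs $X_0,X_0'$ have the same multiset of labels, so $Q(X_0)=Q(X_0')$. Suppose $Q(X_{i-1})=Q(X'_{i-1})$. If this value is zero, then $Q(X_i)=Q(X_i')=0$. Otherwise optimality gives $s(X_{i-1},e_i)=s(X'_{i-1},e_i')$, and (1) gives $Q(X_i)=Q(X_i')$. By induction, $Q(X)=Q(X')$.

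The last assertion follows from (2). ∎

Part 2 applies to every test of Hu et al. (2022), since all are bounded by $2$-FWL. If one of them is optimal, then $\kappa=O(\log^5n)$.

**Corollary 4.3.** *Let $P$ be uniform on the isomorphic copies of one $n$-node graph $G$. If $k$-FWL with the labeling trick is optimal at some holdout rate, then $K(k,n)$-FWL distinguishes $G$ from every non-isomorphic graph.*

*Proof.* An indistinguishable graph $G'$ has as many edges as $G$, and $Q(G')=Q(G)>0$. So $G'$ is a spanning subgraph of a copy of $G$, and equals that copy. ∎

Theorem 4.2 also applies beyond products of scores. Suppose a procedure inserts the edges one at a time, reads the labeled $k$-FWL representation of each new edge, and keeps arbitrary memory. If its output does not depend on the order or orientation of the insertions, the output is a $K(k,n)$-FWL invariant.

### 4.2 Neither loss can be removed

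**Theorem 4.4.** *For every $k\ge1$ and $\varepsilon\in(0,1)$, some node-labeled model with holdout rate $\varepsilon$ has $\kappa=k$ and $\lambda=k+2$.*

The proof is in Appendix B. For $k=1$, it separates the two approaches compared by Hu et al. Stable $1$-WL with the labeling trick and a whole-graph readout is optimal for every model with a $1$-WL likelihood. In contrast, $2$-FWL fails on some of these models.

**Theorem 4.5.** *There is an absolute constant $c_0$ with the following property. For every $\varepsilon\in(0,1)$ and infinitely many $n$, some node-labeled model on $n$ nodes with holdout rate $\varepsilon$ has $\lambda\le c_0$ and $\kappa=\Omega(\log n/\log\log n)$.*

The proof is in Appendix C. The likelihood in this example depends on a parity that is hard for WL tests. Whenever that parity affects a link score, the observed graph is asymmetric enough to reveal it. Thus a link predictor of fixed dimension can determine a likelihood beyond every fixed dimension. It also follows that $K(k,n)$ in Theorem 4.2 cannot be replaced by a function of $k$ alone.

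## 5 Construction of the edge orders

We order the node pairs by recursively splitting them into classes, each at most three quarters the size of its parent. There are $O(\log n)$ levels. A prefix of the order is described by the splits along one branch, so only one branch has to be paid for at a time.

Often a class can be split by individualizing a few elements. When this fails, we find a *homogeneous* set of auxiliary objects that controls the class: all short tuples of distinct objects look alike. For example, the edges of a large clique cannot be split by a few individualizations, but they are controlled by its nodes.

A large homogeneous set can be matched arbitrarily with its counterpart in the other graph. Each short tuple depends on only a few of its members, so marking all of them costs little.

The remaining difficulty is to keep the costs from multiplying across levels. We show that homogeneity for tuples of logarithmic length implies homogeneity for much longer tuples. Homogeneous sets are therefore cheap to find, and they withstand the individualizations made at later levels.

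## 6 Related Work

The correspondence between GNNs and WL tests goes back to Xu et al. (2019) and Morris et al. (2019). Link representations were studied by Srinivasan & Ribeiro (2020), Zhang et al. (2021), Hu et al. (2022) and Huang et al. (2023). Comparisons between marking and dimension, including (2), appear in Qian et al. (2022) and Zhou et al. (2023). These works compare discriminating power. Kiefer et al. (2015) show that a graph can be identified in bounded dimension while its orbits need large dimension. Theorem 4.1 shows that link-level and graph-level requirements are much closer for optimal prediction. Recent work settles the asymptotic number of WL rounds (Döring & Neuen, 2026; Curticapean et al., 2026), whereas we study the dimension of the stable test.

Several ideas in our proof have earlier sources. The alternative between splitting a class and finding a symmetric set behind it is modeled on the Split-or-Johnson routine and Design Lemma of Babai (2016). Small supports are central to Blass et al. (1999) and Anderson & Dawar (2017). Their supports come from group actions, while our graphs may have no automorphisms. Generic elements and free tuples are finite analogues of generic types and Morley sequences in stability theory (Pillay, 1996). We prove the versions that we need. Both examples use the parity construction of Cai et al. (1992).

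## 7 Conclusions

For exchangeable graphs under independent edge holdout, exactly optimal link prediction and likelihood evaluation need the same WL dimension up to polylogarithmic factors. For a sufficiently large constant link dimension, the largest graph dimension lies between $\Omega(\log n/\log\log n)$ and $O(\log^5n)$. Closing this gap remains open. Our results concern all possible observations, including rare ones, and do not give lower bounds on average prediction error.

## A Proof of Theorem 4.2

### A.1 Type systems

Let $U,U'$ be disjoint finite sets, called *sides*. A *type system of width $W$* assigns a type $\mathrm{tp}(a)$ to every tuple of length at most $W$ from either side. The empty tuples of the two sides have the same type. Whenever $\mathrm{tp}(a)=\mathrm{tp}(b)$, on the same side or on opposite sides, we require:

- **(T1)** The tuples have the same length and equality pattern. Their types stay equal under any common deletion, permutation or repetition of entries, within the width.
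- **(T2)** If $|a|<W$, some bijection $f$ from the side of $a$ to the side of $b$ satisfies $\mathrm{tp}(ax)=\mathrm{tp}(bf(x))$ for all $x$.

By iterating (T2), tuples of equal type have equally many extensions of each type. The type of $x$ *over* $z$ is $\mathrm{tp}(zx)$. A *class* is the set of elements of $U$ of one type. Its *counterpart* is the corresponding set in $U'$. A set or relation is *definable* if membership depends only on the type. Statements about types on $U$ transfer to $U'$ by (T2).

**Theorem A.1.** *Let $|U|=N$ and $h=\max(6,\lceil\log 5N\rceil)$. Suppose a type system on $U,U'$ has width at least $c_1(w_0h^2+h^5)$, for a sufficiently large absolute constant $c_1$. Then $U$ and $U'$ have enumerations with the following property. For every $i$, some type system of width $w_0$ refines the given one, and its type of an element determines whether that element's index is less than, equal to, or greater than $i$.*

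*Proof of Theorem 4.2 from Theorem A.1.* Let $U,U'$ be the sets of ordered node pairs of $X,X'$. Give a tuple of pairs the $\mathsf C^{2W}$-type of its list of nodes. This is a type system of width $W$ when $X\simeq_{2W-1}X'$. Apply Theorem A.1 with $w_0=k+2$, and let $p_1,p_2,\dots$ enumerate $U$. Let $X_{<i}$ contain those edges of $X$ that have an orientation of index less than $i$.

Take the system for index $i$, and identify each node $v$ with $(v,v)$. By (T2), the type of $((u,u),(v,v))$ determines the types of the elements $(u,v)$ and $(v,u)$. Likewise, the type of $(u,u)$ determines whether $u$ is the first or second entry of $p_i$.

Restricting to nodes thus gives a type system that determines labels, the two marks of $p_i$, and adjacency in both $X$ and $X_{<i}$. Induction on formulas, using (T1) and (T2), shows that the two structures with all these relations satisfy the same $\mathsf C^{k+1}$ sentences. In particular, step $i$ adds a new edge on one side exactly when it does on the other. Keeping these steps gives the required orders. ∎

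We modify type systems by two operations.

**Naming.** Choose $z$ in $U$ and $z'$ in $U'$ of equal type. The new type of $a$ is $\mathrm{tp}(za)$ or $\mathrm{tp}(z'a)$, according to its side. The width drops by $|z|$.

**Adjoining a quotient.** Take a definable equivalence relation on a class and its counterpart. All blocks have equal size by (T2). Add the blocks as new elements. A *lift* of a tuple replaces each occurrence of a block by one of its members. The new type records the positions of the blocks and the set of types of all lifts.

For tuples of length less than $W$, the type of one lift determines this set, because (T2) lets us change one representative at a time. This gives (T1). For (T2), extend lifts of equal type, and divide the counts by the block size when the new entry is a block. So we obtain a system of width $W-1$. Types of old tuples are unchanged, and the blocks form one class.

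From now on each side has at most $2^h$ elements. We assume that the width accommodates the tuples used, and verify both assumptions in Section A.6.

### A.2 Generic elements

Fix disjoint definable sets of size at least two, called *sorts*. Their elements are *atoms*.

- An atom is *generic over* a tuple $z$ if more than $3/4$ of its sort has its type over $z$.
- A tuple *splits* a sort if that sort has no generic element over it.
- A tuple of atoms $(a_1,\dots,a_t)$ is *free over* $z$ if each $a_i$ is generic over $za_1\cdots a_{i-1}$. Its entries are then distinct. *Free* alone means free over the empty tuple.
- A tuple $z$ is *$t$-tame* if $zA$ splits no sort, for every tuple $A$ of at most $t$ atoms.

We use three facts.

- **(F1)** An atom generic over $z$ is generic over every subtuple of $z$.
- **(F2)** If $A$ is free over $z$, then $\mathrm{tp}(zA)$ depends only on $\mathrm{tp}(z)$ and the sorts of the entries of $A$.
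- **(F3)** If $z$ is $t$-tame, $A$ is free over $z$, and $|A|\le t+1$, then every reordering of $A$ is free over $z$.

The first is immediate, and the second holds because a majority type is unique. For the third, consider consecutive entries $a,b$, and let $z_1$ consist of $z$ and the earlier entries. By (F1), $b$ is generic over $z_1$. Choose $a^*$ in the sort of $a$, generic over $z_1b$. The types of $(a,b)$ and $(a^*,b)$ over $z_1$ each cover more than $9/16$ of the product of the two sorts. They are therefore equal, so $a$ is generic over $z_1b$ and the two entries may be swapped.

When the order is immaterial, we treat tuples of distinct atoms as sets. For fixed $z$, put
$$E(A)=\{a\in A:\ a\text{ is not generic over }z\,(A\setminus a)\}.$$
By (F1), $A\subseteq B$ implies $E(A)\subseteq E(B)$.

**Lemma A.2.** *Let $\sigma=h|z|$. Suppose $A$ is free and $z$ is $(|A|+\sigma)$-tame. Then $E=E(A)$ satisfies $|E|\le\sigma$ and $E(E)=E$, and $A\setminus E$ is free over $zE$.*

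*Proof.* The last assertion follows from (F1). If some $a\in E$ were generic over $z(E\setminus a)$, then $(a,A\setminus E)$ would be free over $z(E\setminus a)$. Moving $a$ to the end by (F3) contradicts $a\in E(A)$. So $E(E)=E$.

Suppose $a_0,\dots,a_\sigma\in E$ are distinct. Choose $B=(b_0,\dots,b_\sigma)$ free over $zA$, with $b_i$ in the sort of $a_i$. Then $E(AB)$ contains every $a_i$, and by (F3) it contains no $b_i$.

For $I\subseteq\{0,\dots,\sigma\}$, let $(AB)^I$ arise by swapping $a_i$ and $b_i$ for all $i\in I$. Since $AB$ is free, (F2) and (F3) give $\mathrm{tp}((AB)^I)=\mathrm{tp}(AB)$. By (T2), some tuple $z_I$ satisfies $\mathrm{tp}(z_I(AB)^I)=\mathrm{tp}(zAB)$. Computed for $z_I$, the set $E(AB)$ contains $b_i$ exactly when $i\in I$. This gives $2^{\sigma+1}$ distinct tuples of length $|z|$, but there are at most $2^\sigma$. ∎

### A.3 Frames and supports

A *frame of order $R$* is a possibly empty family of disjoint classes, used as sorts, such that:

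- each sort has more than $4R$ elements;
- the type of a tuple of at most $R$ distinct atoms depends only on their sorts;
- each sort has a fixed bijection to its counterpart.

We identify atoms with their partners under these bijections. Thus $\mathrm{tp}(zA)$ is defined for $z$ on either side. The *support* $S(z)$ is the set of atoms that are not generic over $z$.

**Lemma A.3.** *In a frame of order $R$, let $z$ be nonempty, $\sigma=h|z|$ and $R\ge7\sigma$. Then $|S(z)|\le\sigma$, and every tuple of at most $R-6\sigma$ distinct atoms outside $S(z)$ is free over $zS(z)$.*

*Proof.* The first two frame conditions imply that all tuples of at most $R$ distinct atoms are free.

We first show that $z$ is $(R-2\sigma-2)$-tame. Let $A$ have at most $R-2\sigma-2$ atoms. Suppose a sort contains $\sigma+1$ disjoint pairs outside $A$, each with two different types over $zA$. Swapping any of these pairs preserves their joint type with $A$. As in Lemma A.2, (T2) then gives $2^{\sigma+1}$ distinct tuples of length $|z|$, which is impossible. So a maximal family of such pairs has at most $\sigma$ members. The other atoms of the sort outside $A$ share one type over $zA$. They omit fewer than $R$ elements, so they are generic.

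Lemma A.2 now applies to every set of at most $R-3\sigma-2$ atoms. Among these, choose $A_0$ with $S=E(A_0)$ largest. Then $|S|\le\sigma$ and $E(S)=S$. If $|B|\le R-6\sigma$, then $E(S\cup B)\supseteq S$, so maximality gives
$$E(S\cup B)=S.\tag{3}$$
Hence $B\setminus S$ is free over $zS$. In particular, $S(z)\subseteq S$.

Conversely, let $a\in S$, and let $b$ have the same type over $z$. By (T2), $b$ lies in a tuple $B$ with $\mathrm{tp}(zB)=\mathrm{tp}(zS)$. Then $E(B)=B$ and $|B|\le\sigma$, so (3) gives $B\subseteq S$. At most $\sigma$ atoms thus have the type of $a$ over $z$, and $a\in S(z)$. ∎

Fix $w$ with $R\ge7wh$. For tuples of length at most $w$, on either side, define
$$z\approx y\quad\Longleftrightarrow\quad \mathrm{tp}(zA)=\mathrm{tp}(yA)\ \text{ for all tuples $A$ of at most $wh$ atoms}.$$

**Lemma A.4.** *The relation $\approx$ defines a type system of width $w$. Moreover, $z\approx y$ if and only if $\mathrm{tp}(zS(z))=\mathrm{tp}(yS(z))$.*

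*Proof.* The two empty tuples are equivalent by the frame conditions. For nonempty $z$, put $S=S(z)$. The stated condition is necessary because $|S|\le wh$. If it holds, then $S\subseteq S(y)$. Equal types have supports of equal size, so $S=S(y)$. Lemma A.3 and (F2) now give $z\approx y$.

Property (T1) is immediate. For (T2), let $z\approx y$ with $|z|<w$. Fix an extension $zx$ and put $A=S(zx)$. By the criterion, $yv\approx zx$ exactly when $\mathrm{tp}(yvA)=\mathrm{tp}(zxA)$, and similarly for $zv$. Since $\mathrm{tp}(zA)=\mathrm{tp}(yA)$, the two numbers of such $v$ agree. ∎

To *pin* a tuple $z$ of length at most $w$, choose $z'\approx z$ on the other side and name $zS(z)$ together with $z'S(z)$. By Lemma A.3 and (F2), removing $S(z)$ from the sorts leaves a frame of order $R-6h|z|$.

### A.4 Logarithmic homogeneity implies high homogeneity

A class is *$q$-homogeneous* if, for each $t\le q$, all its $t$-tuples of distinct elements have one type. We use one consequence of the classification of finite simple groups: a finite $6$-transitive permutation group contains the alternating group (Cameron, 1999).

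**Lemma A.5.** *Let $\Omega$ be a $2h$-homogeneous class and $2h\le q\le|\Omega|-2$. If the width is at least $12qh$, then $\Omega$ is $q$-homogeneous.*

*Proof.* Use $\Omega$ as the only sort.

*Case 1: no tuple of length at most $q+h$ splits $\Omega$.* By (F2), it suffices to show that all tuples of at most $q$ distinct atoms are free. Let $Aa$ be a shortest counterexample. Then $A$ is free and $a$ is not generic over $A$. We have $|A|\ge2h$, since otherwise all atoms outside $A$ would share the generic type over $A$.

For $b\in A$, the tuple $(A\setminus b,a)$ is free by minimality. If $b$ were generic over it, (F3) would make $Aa$ free. Thus $E(A)=A$ for $z=a$. Lemma A.2 gives $|A|\le h$, a contradiction.

*Case 2: some tuple $z$ of length at most $q+h$ splits $\Omega$.* Say that a tuple *separates* two atoms if their types over it differ. Every tuple of the type of $z$ separates more than a quarter of the pairs of distinct atoms. By $2$-homogeneity and (T2), each pair is separated by the same fraction of these tuples, so that fraction exceeds $1/4$. Since $|\Omega|^2(3/4)^{5h}<1$, some concatenation $y$ of $5h$ such tuples separates all pairs.

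Let $\Gamma$ be the group of permutations of $\Omega$ that preserve the types of all $q$-tuples. Given $6$-tuples $A,B$ of distinct atoms, choose $y_1$ with $\mathrm{tp}(yA)=\mathrm{tp}(y_1B)$. There is a unique permutation $g$ of $\Omega$ with $\mathrm{tp}(ya)=\mathrm{tp}(y_1g(a))$ for all $a$, and it sends $A$ to $B$.

For any $q$-tuple $D$ of atoms, (T2) gives $D_1$ with $\mathrm{tp}(yD)=\mathrm{tp}(y_1D_1)$. Necessarily $D_1=g(D)$, so $g\in\Gamma$. Hence $\Gamma$ is $6$-transitive and contains the alternating group. It is therefore $q$-transitive, as $q\le|\Omega|-2$.

All tuples used have length at most $12qh$. ∎

### A.5 Finding a homogeneous class

Let $C$ be a definable set containing a class $C^\circ$ with $|C^\circ|>\frac34|C|$. A class $\Omega$ *controls* $C$ if the pairs in $C^\circ\times\Omega$ do not all have one type. In this subsection, genericity and splitting refer to the single sort $C$.

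**Lemma A.6.** *Suppose $\Omega$ controls $C$.*

1. *The map $x\mapsto(\mathrm{tp}(xu))_{u\in\Omega}$ takes each value on at most half of $C^\circ$.*
2. *After naming a tuple that does not split $C$, some class inside $\Omega$ controls $C$.*
3. *Suppose $\Omega$ is not $r$-homogeneous and no tuple of length less than $r$ splits $C$. Then naming fewer than $r$ elements, and possibly adjoining a quotient of a class inside $\Omega$, gives a controlling class of size at most $|\Omega|/2$.*

*Proof.* (1) Having the same value is a definable equivalence relation on $C^\circ$, so its blocks have equal size. If there were only one block, each $u\in\Omega$ would form a single pair type with all of $C^\circ$. By (T2), this type would not depend on $u$, contradicting control.

(2) Otherwise the old map in (1) is constant on the new $C^\circ$, which has more than $\frac34|C|$ elements.

(3) Let $t\le r$ be least such that $\Omega$ is not $t$-homogeneous. Name $t-2$ distinct elements of $\Omega$, and work in the resulting system. The remaining elements form a class $\Omega_0$ with at least two types of distinct pairs. Named elements cannot control $C$, so $\Omega_0$ does, by (2).

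Choose a type $\rho$ of distinct pairs in $\Omega_0$ with out-degree at most $|\Omega_0|/2$. By (T2), it is a digraph in which all in-degrees and out-degrees are equal and positive. For $x\in C^\circ$, put
$$P_x=\{u\in\Omega_0:\ x\text{ is generic over }u\}.$$
By (F2), $P_x$ is exactly one type over $x$. Its size does not depend on $x$, so double counting gives $|P_x|>\frac34|\Omega_0|$. Control gives $P_x\ne\Omega_0$.

After naming some $u\in\Omega_0$, its out-neighbors form a class of size at most $|\Omega|/2$. If this class controls $C$, we are done.

Otherwise, leave $u$ unnamed. All triples $(x,u,v)$ with $u\in P_x$ and $(u,v)\in\rho$ then have one type. For fixed $x$, the out-neighbors of $P_x$ therefore have one type over $x$. By regularity there are at least $|P_x|$ of them. They must meet $P_x$, and so they all lie in $P_x$.

In a regular digraph, a set closed under out-neighbors is a union of weak components. Lying in the same component is definable, by (T2) and induction on walk length. Adjoin the quotient by components. It has size at most $|\Omega|/2$. It controls $C$, since some component lies inside $P_x$ and another lies outside. ∎

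### A.6 Proof of Theorem A.1

Put $w=w_0+32h$ and $R_0=7wh+c_2h^4$, for a large constant $c_2$. Start with the empty frame of order $R_0$.

We will only name tuples, adjoin quotients and add sorts. An atom will either keep its partner or be named together with it. Consequently, on elements, **every later relation $\approx$ refines every earlier one**.

**One phase.** Let $C$ be a class of original elements with $|C|\ge2$, and let the current frame have order $R$. We make every $\approx$-class in $C$ have size at most $\frac34|C|$. It suffices to name a tuple that splits $C$. By Lemma A.6(1), it also suffices to make every element of a controlling class named or an atom.

Start with $\Omega=C$, which controls $C$ because types record equality. Repeat the following steps.

1. If a tuple of length less than $8h$ splits $C$, pin it and end the phase.
2. If $\Omega$ is $8h$-homogeneous, leave the loop.
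3. Apply Lemma A.6(3) with $r=8h$. Name its tuple $z$ with a partner $z'\approx z$, and adjoin the quotient if there is one. Then complete the pinning by naming the support $S(z)$, computed before this step.
4. If $C$ is now split, end the phase. Otherwise, by Lemma A.6(2), replace $\Omega$ by a controlling class inside the one found in step 3.

Each repetition at least halves $\Omega$, so there are at most $h$ repetitions.

After the loop, $\Omega$ is $8h$-homogeneous and controls $C$. If $|\Omega|\le32h$, pin a list of its elements and end the phase. Otherwise $\Omega$ alone, with any bijection to its counterpart, is a frame of order $8h$. Write $S_\Omega$ for supports in this auxiliary frame. "Atom", "sort" and $S$ still refer to the main frame. There are two cases.

*Case 1: for some sort $\Sigma$, the pairs in $\Omega\times\Sigma$ do not all have one type.* Then every $u\in\Omega$ has $1\le|S(u)|\le h$. By control, every $x\in C^\circ$ has $1\le|S_\Omega(x)|\le h$. The set
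$$\bigcup_{u\in S_\Omega(x)}S(u)$$
is nonempty and has at most $h^2$ atoms. By (T2), it is a union of types over $x$. Every sort is larger than $h^2$, so some sort already controls $C$. This ends the phase.

*Case 2: for every sort $\Sigma$, the pairs in $\Omega\times\Sigma$ have one type.* Then $\Omega$ is disjoint from the sorts, and $S_\Omega(a)=\emptyset$ for every atom $a$. Let $B$ be a tuple of $2h$ distinct elements of $\Omega$. By Lemma A.3 in the auxiliary frame and (F2), $\mathrm{tp}(aB)$ depends only on the sort of $a$. Hence $S(B)=\emptyset$.

Put $R'=R-12h^2$, and let $A$ be any tuple of at most $R'$ distinct atoms. Lemma A.3 in the main frame shows that $\mathrm{tp}(BA)$ depends only on the sorts of $A$. So $\Omega$ is a $2h$-homogeneous class in the system obtained by naming $A$. By Lemma A.5, it is $q$-homogeneous there, with $q=\min(4R,|\Omega|-2)$. Therefore, for tuples $D$ of at most $q$ distinct elements of $\Omega$,
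$$\mathrm{tp}(AD)\ \text{ depends only on the sorts of $A$ and on }|D|.\tag{4}$$

If $|\Omega|>4R$, add $\Omega$ as a sort, with any bijection to its counterpart. By (4), this gives a frame of order $R'$.

If $|\Omega|\le4R$, name $|\Omega|-2$ distinct elements of $\Omega$, with any distinct partners in its counterpart. By (4), the old sorts still form a frame of order $R'$. Then pin the remaining two elements. In both situations the phase ends.

**The recursion.** Process the initial classes in any order. If the current class $C$ is a singleton, append its element to the enumeration of $U$, and append its counterpart to the enumeration of $U'$.

Otherwise, run one phase and list the $\approx$-classes inside $C$ in any order. Process each of them starting from the state at the end of that phase. For such a class $C_1$, take $x\in C_1$ and pin the tuple $S(x)$, whose support is itself. By Lemma A.4, $C_1$ becomes a class, and its counterpart is the corresponding $\approx$-class in $U'$. Recurse on $C_1$.

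This enumerates each side exactly once. Consider the leaf that outputs the $i$th elements. The earlier elements form a union of initial classes and $\approx$-classes at its ancestors, with corresponding classes on the two sides. The relation $\approx$ at the leaf refines all of these, and it isolates the $i$th elements. By Lemma A.4, its restriction to the original elements is the required type system.

**The budget.** Along a branch, $|C|$ shrinks by a factor of at least $4/3$ per phase, so there are at most $3h$ phases. A phase adjoins fewer than $|C|$ elements. Each side therefore has at most $5N\le2^h$ elements throughout.

A phase and the passage to a child pin $O(h^2)$ elements in total. They reduce the frame order by $O(h^3)$ and the width by at most $4R_0+O(h^3)$. For large $c_2$, the order thus stays at least $7wh$. The total loss of width along a branch is $O(R_0h)$. Each application of a lemma needs width $O(R_0h)$ as well. An initial width of $O(R_0h)=O(w_0h^2+h^5)$ suffices. ∎

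## B Proof of Theorem 4.4

Both examples use the following way to turn a graph property into a model.

**Lemma B.1.** *Fix $\varepsilon\in(0,1)$ and a multiset of $n$ labels. Let $\phi$ be an isomorphism-invariant $\{0,1\}$-valued function on the graphs with these labels. There is a model in which all these graphs have positive likelihood, $\kappa$ is the least dimension that determines $\phi$, and $\lambda$ is the least dimension that determines $\phi(X+e)-\phi(X)$.*

*Proof.* Let $P_0$ be uniform on these graphs. Its likelihood $Q_0$ has independent edges of probability $(1-\varepsilon)/2$. The linear map $P\mapsto Q$ preserves total mass and commutes with node permutations. It is triangular under edge inclusion, with positive diagonal, so it is invertible.

For small $\delta>0$, the distribution $Q\propto Q_0(1+\delta\phi)$ therefore has a positive, exchangeable preimage. The value $Q_0(X)$ depends only on the number of edges, which proves the claim about $\kappa$. By (1), the score is a constant times $(1+\delta)^{\phi(X+e)-\phi(X)}$, which proves the claim about $\lambda$. ∎

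*Proof of Theorem 4.4.* Take the complete graph on $[k+3]$. For $b\in\{0,1\}$, define $Z_b$ as follows. Its nodes of label $v$ are the pairs $(v,x)$, where $x$ assigns bits to the edges at $v$. The parity of $x$ is $b$ if $v=1$, and $0$ otherwise. Nodes $(u,x)$ and $(v,y)$ are adjacent when $u\ne v$ and $x_{uv}=y_{uv}$.

Choose nodes $p,q$ of labels $2,3$ that disagree on the edge $23$. The non-edge $e=(p,q)$ is present in both graphs.

We claim that $(Z_0,e)\simeq_{k+1}(Z_1,e)$. Duplicator maintains an unpebbled label $v$ and a bit vector $f$ on the base edges. The position is given by $x\mapsto x+f$, and this map has the correct parity at every label except $v$. Initially $v=1$ and $f=0$.

After one of the $k+2$ pebbles is lifted, there is another unpebbled label $v'$. Duplicator uses $f$ outside label $v$, and $f+\mathbf 1_{vv'}$ on label $v$. If the pebble lands on label $v$, she replaces $(f,v)$ by $(f+\mathbf 1_{vv'},v')$. This maintains the invariant and proves the claim.

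In $Z_b+e$, node $p$ is the only node of label $2$ adjacent to more than half of the nodes of label $3$, and symmetrically for $q$. So adjacency to $p$, or to $q$, is expressible with two variables. A $\mathsf C^{k+1}$ sentence can then say that $p$ and $q$ extend to a $(k+3)$-clique.

The nodes of such a clique disagree on exactly one base edge, so summing their parities forces $b=1$. Conversely, if $b=1$, the remaining parity equations have even total and lie on a connected graph, so they have a solution. Thus $Z_0+e\not\simeq_kZ_1+e$.

Let $\phi$ indicate the $\simeq_k$-class of $Z_1+e$. Edge counts give $\phi(Z_0)=\phi(Z_1)=0$. Lemma B.1 yields $\kappa\le k$ and $\lambda\ge k+2$. Theorem 4.1 forces equality in both. ∎

## C Proof of Theorem 4.5

**A hidden parity.** Take a connected cubic expander with edge set $[d]$ and a vertex $v_0$. Its parity equations
$$\sum_{i\ni v}f_i=\mathbf 1[v=v_0]\pmod 2\tag{5}$$
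need resolution width $\Omega(d)$ (Ben-Sasson & Wigderson, 2001). By Atserias & Dalmau (2008), there are $t=\Omega(d)$ and a nonempty family $\mathcal F$ of partial assignments with the following properties. It is closed under restriction. No member violates an equation whose variables it assigns. Every member with fewer than $t$ values extends within $\mathcal F$ to any further variable.

Put $a=10d+1$. For $b\in\{0,1\}$, the graph $Y_b$ has four kinds of nodes.

- *Words* over $\mathbb Z_a$ of length at most $d$. They are labeled by length and joined as a rooted tree. Let $L$ be its set of leaves.
- *Keys* $(i,0)$ and $(i,1)$ for each level $i\in[d]$, with one label per level.
- *Arrow nodes.* For each word $u$ of length $i\ge1$ and each bit $s$, add a path $u,\alpha,\beta,u'$. Here $u'$ adds $(-1)^s$ to the last letter of $u$. Join $\alpha$ to the key $(i,s)$. Labels record the level and the role $\alpha$ or $\beta$.
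- *Parity nodes* $(v,x)$, labeled by the expander vertex $v$. Here $x$ assigns bits to the three edges at $v$, with sum $b\cdot\mathbf 1[v=v_0]$. Join $(v,x)$ to the keys $(i,x_i)$.

Given one key from each level, $b$ can be read off. It is the parity of the number of vertices $v$ for which no parity node is adjacent to the three chosen keys at $v$.

**Duplicator wins on $Y_0,Y_1$ with $\Omega(d)$ pebbles.** Say that a tree automorphism $g$ has *sign* $f\in\{0,1\}^d$ if it acts on the last letters of each set of siblings at level $i$ by $x\mapsto(-1)^{f_i}x+\text{const}$. The constants may differ between sibling sets. Extend $g$ to arrows, keys and parity nodes by adding $f$ to their bits. This map is defined on every label except the parity labels where $f$ violates (5). It preserves labels and adjacency.

The *anchor* of a word is itself, and the anchor of an arrow node is the start of its arrow. A position *commits* the levels of its pebbled keys and arrows, the three levels of each pebbled parity node, and the levels where the root paths of its anchors branch. With $j$ pebbles, at most $4j$ levels are committed. Duplicator keeps the position equal to the restriction of some $(g,f)$, where $f$ restricted to the committed levels lies in $\mathcal F$.

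She builds her bijection separately on each label. First she extends the committed values within $\mathcal F$ to the at most three levels that a node of this label commits by itself. For each remaining level separately, she then chooses a value that extends this assignment within $\mathcal F$. This gives a total assignment $f$.

Some $g$ of sign $f$ agrees with the previous map on the anchors. Indeed, the sign is unchanged where root paths branch. Where they use only one child, either sign can be realized by adjusting the constant. She uses this $(g,f)$ on the label. A new anchor creates at most one branching level, so the invariant persists with up to $t/4-1$ pebbles.

**A robust encoding.** Put $M=|L|+1$. A *blow-up* of $Y_b$ replaces each node by a clique of $M$ nodes with its label, called a *cell*. It joins cells completely along the edges of $Y_b$. We consider all graphs $X$ whose labels are those of a blow-up, together with $|L|$ *guards* of one new label.

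Call $X$ *decodable* if its non-guard nodes carry a blow-up $Z$ of $Y_0$ or $Y_1$ in which more than half of each cell is *intact*. A node is intact if it has the same non-guard neighbors in $X$ as in $Z$.

The graph $Z$ is unique. To see this, call two non-guards *twins* if they have the same label and the same closed non-guard neighborhood in $X$. Twins lie in one cell, as their adjacency to intact nodes shows. So a node is intact exactly when it has more than $M/2$ twins, counting itself. The intact nodes determine the cells and edges of $Z$. Write $b(X)$ for its parity.

A guard *protects* a leaf $\ell$ if its non-guard neighbors are intact, have no other guard neighbor, and number two in the cell of $\ell$ and one in every other cell.

For $D\subseteq L$, call a leaf *lost* if it lies in $D$. Call an inner word *lost* if at least two of its children are lost. The set $D$ is *safe* if the root is not lost. Finally, $X$ is *live* if it is decodable and its set of unprotected leaves is safe. Define
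$$\phi(X)=\mathbf 1[X\text{ is live and }b(X)=1].$$

**The graph dimension is large.** Index each cell by $L\cup\{*\}$. Join guard $\ell$ to node $\ell$ of every cell, and to node $*$ of the cell of $\ell$. This gives live graphs $G_0,G_1$ with different values of $\phi$.

Each node of $G_b$ is specified by at most two nodes of $Y_b$. Adjacency depends only on equality and adjacency between those nodes. Duplicator can therefore simulate each pebble by two, and $G_0\simeq_jG_1$ for some $j=\Omega(d)$. Since $n=\Theta(a^{2d})$, this dimension is $\Omega(\log n/\log\log n)$.

**The link dimension is bounded.** Formulas may depend on $d$; only their number of variables must be bounded. Twins, intact nodes, cells and protection are directly expressible in this way.

Being $Y_0$ or $Y_1$ is expressible as well. One checks the tree, the two opposite directed $a$-cycles on each sibling set, their attachments to the keys, the four triples of equal parity at each expander vertex, and the absence of other edges. Any graph passing these checks is isomorphic to $Y_0$ or $Y_1$, because exchanging the two keys of a level moves a parity defect along its edge. Bounded-length reachability and the recursive definition of "lost" both reuse a fixed number of variables. So being live is expressible with a fixed number of variables.

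A safe set omits at least $(a-1)^d\ge0.9|L|$ leaves. Every cell of a live graph thus has at least $0.9|L|$ intact nodes. Flipping one node pair therefore leaves the graph decodable, with the same $Z$. In particular, $\phi(X+e)-\phi(X)=0$ unless exactly one of $X$ and $X+e$ is live.

Suppose exactly one is live, and let $D$ be its set of unprotected leaves. One flip disables at most two guards. So there are leaves $\ell,\ell'$ and a set $D'\in\{D,D\cup\{\ell'\}\}$ such that $D'$ is safe and $D'\cup\{\ell\}$ is not.

Adding $\ell$ changes the status of every word on its root path. Hence, for each $i\in[d]$, the level-$i$ word on that path has exactly one lost sibling. Since $a$ is odd, exactly one key of level $i$ has arrows that reach this sibling in at most $(a-1)/2$ steps. This selects one key from each level, and so reveals $b$.

The selection needs only the parameters $\ell,\ell'$ and a fixed number of further variables. Thus, for an absolute constant $c_3$, the $\mathsf C^{c_3}$ theories of $X$ and $X+e$ determine $\phi(X+e)-\phi(X)$. By (2), so does the $\simeq_{c_3+1}$-class of $(X,e)$. Lemma B.1 completes the proof, with $c_0=c_3+1$. ∎
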